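\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\bx}{\mathbf x}
\newcommand{\tO}{\widetilde O}
\newcommand{\sL}{\mathsf L}
\newcommand{\sM}{\mathsf M}
\newcommand{\sR}{\mathsf R}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Smoothing Continuation for Semi-Linear Elliptic Optimal Control Problems with $L^1$-Cost and Small $L^2$-Weight:\\
A Threshold Between Global Convergence and PSPACE-Hard Path Following}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse optimal control problems for the equation $Ay+\varphi(y)=f+u$ can be solved by smoothing the projection in the optimality system and following the solutions as the smoothing parameter tends to zero.
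We analyze this continuation globally, for reachable desired states and small $L^2$-weights $\nu$.
Its worst-case behavior is decided by the number $\kappa=\mu\sup|\varphi''|$, where $\mu$ is the $L^1$-weight.
First, for every monotone $\varphi$ with locally Lipschitz second derivative, the initial smoothed system has exactly one solution, and a connected branch joins it to the non-smooth system.
Second, if $\kappa<1$, this branch has no turning points and ends in the global minimizer, which an undamped Newton continuation approximates in $O(\nu^{-2}\log(1/(\nu\,\mathrm{tol})))$ steps from an explicit initial guess.
Third, if $\kappa>1$ and $A$ is the negative Laplacian on the unit square or cube, there are data in a fixed ball of $W^{2,\infty}$ for which every path to the non-smooth system with residual at most $\nu$ changes direction at least $2^{\nu^{-c}}$ times.
If $\varphi$ and $\mu$ are also efficiently computable, then approximating the control at the end of the branch to inverse polynomial accuracy is PSPACE-hard.
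\end{abstract}

\section{Introduction}
In this paper, we determine when smoothing continuation is a globally reliable way of solving the semi-linear elliptic optimal control problem
\begin{equation}\label{eq:P}
\begin{aligned}
\text{minimize }\ &\tfrac12\|y-y_d\|_{L^2}^2+\tfrac\nu2\|u\|_{L^2}^2+\mu\|u\|_{L^1},\\
\text{s.t. }\ &(y,u)\in H_0^1(\Omega)\times L^2(\Omega),\qquad Ay+\varphi(y)=f+u .
\end{aligned}
\end{equation}
The domain $\Omega$ has dimension two or three, $A$ is a symmetric elliptic operator, $\varphi$ is monotone, and $\nu,\mu>0$.

The $L^1$-term produces controls with small support \cite{Stadler}, and it enters the optimality conditions through a pointwise projection onto $[-1,1]$; see \cite{CHW}.
Ciaramella, Kartmann and M\"uller \cite{CKM} replace this projection by
\[
P_\varepsilon(s)=\tfrac12\Big(\sqrt{(s+1)^2+\varepsilon}-\sqrt{(s-1)^2+\varepsilon}\Big).
\]
With $\Theta_\varepsilon(s)\coloneqq s-\mu P_\varepsilon(s/\mu)$, their system for $\bx=(y,p)$ is
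\begin{equation}\label{eq:F}
F_\varepsilon(\bx)\coloneqq
\begin{bmatrix}Ay+\varphi(y)-f+\frac1\nu\Theta_\varepsilon(p)\\ Ap+\varphi'(y)p-y+y_d\end{bmatrix}=0,
\qquad u=-\tfrac1\nu\Theta_\varepsilon(p),
\end{equation}
and $\varepsilon=0$ gives the optimality system of \eqref{eq:P}.
They start at $\varepsilon=1$ and reduce $\varepsilon$ by a fixed factor after each Newton step, either on the whole domain or inside a nonlinear Schwarz preconditioner.
They prove that \eqref{eq:F} is solvable and that accumulation points of solutions solve the limit system.
Their convergence rate needs uniformly invertible Jacobians, which they verify along global solutions for \emph{large} $\nu$.
In their experiments, however, continuation pays off for \emph{small} $\nu$, such as $10^{-6}$ or $10^{-8}$.
Since \eqref{eq:F} is not monotone, it is not clear in this regime whether there is a curve of solutions to follow, where it leads, or how expensive it is to follow.

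Earlier work on the global structure of semi-linear control problems concerns fixed cost functionals.
A stationary point with a sufficiently small adjoint state is a global minimizer \cite{ADH}, while global minimizers need not be unique in general \cite{Pighin,CH}.
In finite dimensions, path following \cite{AG} is known to be expensive in the worst case.
Complementary pivoting \cite{Murty} and the Lasso regularization path \cite{MY} can have exponentially many pieces, and Goldberg, Papadimitriou and Savani \cite{GPS} proved that the end points of homotopy methods for Brouwer fixed points and Nash equilibria are PSPACE-complete to compute.
These constructions do not apply to \eqref{eq:F}.
Here the operator, the nonlinearity and the homotopy are prescribed, the system has a gradient structure, and only two functions are free.

We show that the answers depend on
\[
\kappa\coloneqq\mu\sup_{s\in\R}|\varphi''(s)|\in[0,\infty].
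\]
All of the following results are for reachable desired states, that is, $y_d\in H_0^1(\Omega)$ with $Ay_d\in L^2(\Omega)$, and for small $\nu$.
\begin{enumerate}
\item For every $\kappa$, the system \eqref{eq:F} is uniquely solvable for $C\nu\le\varepsilon\le1$, and a connected \emph{principal branch} of solutions leads from there to $\varepsilon=0$ (Theorem~\ref{thm:branch}).
\item If $\kappa<1$, the branch is a graph over $[0,1]$ and ends in the global minimizer.
After a start-up phase, one full Newton step per reduction of $\varepsilon$ by the factor $1-c\nu^2$ is enough to follow it (Theorem~\ref{thm:newton}).
\item If $\kappa>1$, $\Omega=(0,1)^n$ and $A=-\Delta$, then, for suitable data in a fixed ball of $W^{2,\infty}$, every path from $\varepsilon=1$ to $\varepsilon=0$ with residual at most $\nu$ turns at least $2^{\nu^{-c}}$ times.
For efficiently computable $\varphi$ and $\mu$, approximating the control at its end is PSPACE-hard (Theorem~\ref{thm:main}).
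\end{enumerate}
The third result is the main one.
It holds for every nonlinearity above the threshold.
In particular, it covers $\varphi(s)=s^3$ and the test nonlinearity $0.1(s^3+e^{0.1s})$ of \cite{CKM}, for which $\kappa=\infty$ whatever the value of $\mu$.
It does not restrict methods that move far away from the branch, and we do not treat the case $\kappa=1$.

Section~\ref{sec:pre} contains the assumptions and some facts about the smoothing.
The first two results are proved in Section~\ref{sec:branch}.
In Section~\ref{sec:embed}, we show that for $\kappa>1$ the system \eqref{eq:F} can reproduce banded, nonconvex, parametric quadratic programs.
In Section~\ref{sec:complexity}, we make the stationary points of such a program trace the computation of a Turing machine, which gives the third result.
Section~\ref{sec:concl} concludes.

\section{Notation, assumptions and preliminary results}\label{sec:pre}
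We write $\|\cdot\|_s$ for the norm of $L^s(\Omega)$ or $L^s(\Omega)^2$, $|\cdot|_s$ for the $\ell^s$-norm, and $t_\pm=\max\{\pm t,0\}$.
The space $Y\coloneqq\{y\in H_0^1(\Omega):Ay\in L^2(\Omega)\}$ carries the norm $\|Ay\|_2$, and $F_\varepsilon$ is regarded as a map from $Y^2$ to $L^2(\Omega)^2$.

\begin{assumption}\label{ass}$\;$
\begin{enumerate}
\item $\Omega\subset\R^n$, $n\in\{2,3\}$, is a bounded Lipschitz domain, $\mu>0$ and $0<\nu<1$.
\item $Ay=-\sum_{i,j}\partial_j(a_{ij}\partial_iy)+c_Ay$ is uniformly elliptic, with bounded coefficients $a_{ij}=a_{ji}$ and $c_A\ge0$.
\item $\varphi\in C^2(\R)$, $\varphi'\ge0$, and $\varphi''$ is locally Lipschitz continuous.
\item $f\in L^2(\Omega)$ and $y_d\in Y$, with $\|f\|_2+\|Ay_d\|_2\le R$.
\end{enumerate}
\end{assumption}
Apart from the reachability of $y_d$, this is the setting of \cite{CKM}.
We put $u_d\coloneqq Ay_d+\varphi(y_d)-f$.
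Constants may depend on $\Omega,A,\varphi,\mu,R$, but never on $\nu$ or $\varepsilon$.

We use the following standard facts \cite[Chapter~8]{GT}.
The embedding $Y\subset C(\overline\Omega)$ is compact.
For $0\le V\in L^\infty(\Omega)$, the operator $A+V$ satisfies the weak and the strong maximum principle, and
\begin{equation}\label{eq:Linf}
|(A+V)^{-1}h|\le A^{-1}|h|\le C\|h\|_2
\end{equation}
with $C$ independent of $V$.
From \cite[Sections~2 and~3]{CKM} we take two existence results, valid for all $f,y_d\in L^2(\Omega)$.
The system \eqref{eq:F} has a solution for every $\varepsilon>0$.
Problem \eqref{eq:P} has a global minimizer, and every minimizer solves \eqref{eq:F} with $\varepsilon=0$.

\begin{lemma}[Properties of $\Theta_\varepsilon$]\label{lem:theta}
Let $\varepsilon,\varepsilon'\in[0,1]$ and $\Gamma_\varepsilon(s)\coloneqq\int_0^s\Theta_\varepsilon$.
\begin{enumerate}
\item $\Theta_\varepsilon$ is odd, $\varepsilon/4\le\Theta_\varepsilon'\le1$ a.e., $|s|\le\mu+|\Theta_\varepsilon(s)|$, and
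\[
\max\{\Theta_\varepsilon(s)^2,\ \varepsilon s^2/4\}\le2\Gamma_\varepsilon(s)\le2s\Theta_\varepsilon(s).
\]
\item $|\Theta_\varepsilon-\Theta_{\varepsilon'}|\le\mu|\sqrt\varepsilon-\sqrt{\varepsilon'}|$, and $|\Theta_\varepsilon''|\le1/(\mu\sqrt\varepsilon)$ for $\varepsilon>0$.
\item With $\psi\coloneqq-p$ and $\tau\coloneqq\mu^2\varepsilon/(4\nu)$, the control in \eqref{eq:F} is $u=u^+-u^-$, where $u^\pm\ge0$ depend continuously on $(\psi,\varepsilon)$ and
\begin{equation}\label{eq:split}
u^\pm(\mu\mp\psi+\nu u^\pm)=\tau,\qquad \nu u^+\le(\psi-\mu)_++\sqrt{\nu\tau}.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Point 1 follows from $|P_\varepsilon|\le1$ and $0\le P_\varepsilon'\le(1+\varepsilon)^{-1/2}\le1-\varepsilon/4$ by integration.
Point 2 follows by differentiating $\sqrt{s^2+\varepsilon}$ once in $\sqrt\varepsilon$ and twice in $s$, respectively.
For Point 3, let $\phi(t)=\frac12(t+\sqrt{t^2+4\nu\tau})$ be the smoothed plus function, cf.~\cite{ChenHarker}.
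Set $\nu u^\pm=\phi(\pm\psi-\mu)$ and use $\phi(t)(\phi(t)-t)=\nu\tau$.
\end{proof}

\begin{definition}[Continuation paths]
Let
\[
\mathcal T\coloneqq\{(\bx,\varepsilon)\in Y^2\times[0,1]:\|F_\varepsilon(\bx)\|_2\le\nu\}.
\]
A \emph{continuation path} is a continuous curve in $\mathcal T$ that starts at $\varepsilon=1$ and ends at $\varepsilon=0$.
\end{definition}
The parameter $\varepsilon$ need not be monotone along such a path, and the equations need not hold exactly.
The definition therefore allows for arclength continuation and for inexact correctors.

\section{The principal branch of the smoothed optimality systems}\label{sec:branch}
We first bound all solutions of \eqref{eq:F}, whether or not they are minimizers, uniformly in $\nu$ and $\varepsilon$.
We then deduce uniqueness whenever the adjoint state is small compared to $1/|\varphi''|$.

\subsection{A-priori bounds and stability}
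For linear unconstrained problems, Gong, Kwok and Tan \cite[Lemma~3.1]{GKT} observed that a weighted sum of the squared errors in state and adjoint is a subsolution.
The next proof adapts this idea.

\begin{lemma}[Uniform bounds]\label{lem:apriori}
There is $C_0\ge1$ such that $F_\varepsilon(\bx)=(r_1,r_2)$ with $\varepsilon\in[0,1]$, $\|r_1\|_2\le\|u_d\|_2+1$ and $\|r_2\|_2\le\nu$ implies
\[
\|y\|_\infty+\|y\|_{H^1}\le C_0,\qquad \|p\|_\infty\le\mu+C_0\sqrt\nu,\qquad \sqrt\varepsilon\,\|p\|_\infty\le C_0\sqrt\nu .
\]
\end{lemma}
\begin{proof}
The function $d=y-y_d$ satisfies
\[
Ad+\varphi(y)-\varphi(y_d)+\tfrac1\nu\Theta_\varepsilon(p)=r_1-u_d,\qquad Ap+\varphi'(y)p-d=r_2 .
\]
Let $Z=\frac\nu2d^2+\Gamma_\varepsilon(p)\in H_0^1(\Omega)\cap L^\infty(\Omega)$.
Test the two equations with $\nu d\zeta$ and $\Theta_\varepsilon(p)\zeta$, where $0\le\zeta\in C_c^\infty(\Omega)$, and add them.
The terms $\pm d\,\Theta_\varepsilon(p)\zeta$ cancel, and the terms containing $\varphi$ are nonnegative.
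By the chain rule and Lemma~\ref{lem:theta}, we obtain, in the weak sense,
\[
AZ\le\nu d(r_1-u_d)+\Theta_\varepsilon(p)r_2\le\sqrt{2Z}\,\big(\nu(r_1-u_d)^2+r_2^2\big)^{1/2}.
\]
Now \eqref{eq:Linf} gives $\|Z\|_\infty\le C\sqrt\nu\,\|Z\|_\infty^{1/2}$.
Hence $Z\le C\nu$, which yields the three $L^\infty$-bounds.
The same test with $\zeta=1$ gives $\nu\langle Ad,d\rangle\le C\nu$.
\end{proof}

Let $L_0\coloneqq\max\{|\varphi''(s)|:|s|\le C_0+1\}$.
For $\alpha\in(0,1)$, we define an open convex set and a norm by
\begin{align*}
\mathcal U_\alpha&\coloneqq\{\bx\in Y^2:\|y\|_\infty<C_0+1,\ L_0\|p\|_\infty<1-\alpha\},\\
\|\bx\|_\nu&\coloneqq\|y\|_2+\sqrt\nu\,\|y\|_\infty+\|p\|_\infty .
\end{align*}
As in \cite{ADH}, the smallness of $p$ serves to absorb a Taylor remainder.

\begin{lemma}[Stability]\label{lem:stab}
There is $C_\alpha$ such that
\[
\|\bx_1-\bx_2\|_\nu\le C_\alpha\|F_\varepsilon(\bx_1)-F_\varepsilon(\bx_2)\|_2\qquad\text{for all }\bx_1,\bx_2\in\mathcal U_\alpha,\ \varepsilon\in[0,1].
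\]
For $\varepsilon>0$ and $\bx\in\mathcal U_\alpha$, the derivative $F_\varepsilon'(\bx)$ is invertible and $\|F_\varepsilon'(\bx)^{-1}r\|_\nu\le C_\alpha\|r\|_2$.
\end{lemma}
\begin{proof}
Denote differences by $\delta$ and put $r=\delta F_\varepsilon$.
Test the first component with $\delta p$ and the second one with $-\delta y$.
In the sum, the terms with $A$ cancel, and the terms with $\varphi$ are
\[
p_1\big(\delta\varphi-\varphi'(y_1)\delta y\big)-p_2\big(\delta\varphi-\varphi'(y_2)\delta y\big)\ge-(1-\alpha)(\delta y)^2 .
\]
Since $(\delta\Theta_\varepsilon)^2\le\delta\Theta_\varepsilon\,\delta p$, it follows that
\[
\alpha\|\delta y\|_2^2+\tfrac1\nu\|\delta\Theta_\varepsilon\|_2^2\le\|r\|_2\big(\|\delta p\|_2+\|\delta y\|_2\big).
\]
Moreover, $|(A+\varphi'(y_1))\delta p|\le2|\delta y|+|r_2|$, so that $\|\delta p\|_\infty\le C(\|\delta y\|_2+\|r\|_2)$ by \eqref{eq:Linf}.
Therefore $\|\delta y\|_2+\|\delta p\|_\infty+\nu^{-1/2}\|\delta\Theta_\varepsilon\|_2\le C\|r\|_2$.
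The first component and \eqref{eq:Linf} then give $\|\delta y\|_\infty\le C\nu^{-1/2}\|r\|_2$.

For $\varepsilon>0$, the map $F_\varepsilon$ is continuously differentiable, and the estimate passes to difference quotients.
Thus $F_\varepsilon'(\bx)$ is injective.
As a compact perturbation of $\operatorname{diag}(A,A)$, it is invertible.
\end{proof}

\subsection{Existence of the branch and convergence below the threshold}
\begin{theorem}[The principal branch]\label{thm:branch}
Under Assumption~\ref{ass}, there are $C,\nu_0>0$ such that the following holds for $\nu\le\nu_0$.
The system \eqref{eq:F} has exactly one solution for each $\varepsilon\in[C\nu,1]$.
The connected component $\mathcal B$ of the solution set in $Y^2\times[0,1]$ that contains the solution for $\varepsilon=1$ also contains a solution for $\varepsilon=0$.
In particular, continuation paths exist.
\end{theorem}
\begin{proof}
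By Lemma~\ref{lem:apriori}, all solutions with $\varepsilon\ge C\nu$ lie in $\mathcal U_{1/2}$ if $C$ is large.
By Lemma~\ref{lem:stab}, they are unique and have invertible Jacobians.
The maps $A^{-1}F_\varepsilon$, $\varepsilon\in[0,1]$, form a homotopy of compact perturbations of the identity on $Y^2$.
Their zeros are bounded by Lemma~\ref{lem:apriori}, and the degree for $\varepsilon=1$ on a large ball is $\pm1$.
The Leray--Schauder theorem \cite{LS} therefore gives a connected set of zeros that meets both $\varepsilon=1$ and $\varepsilon=0$.
Finally, $\mathcal B$ lies in one component of the relatively open set $\{\|F_\varepsilon(\bx)\|_2<\nu\}$, and this component is path connected.
\end{proof}

Given $h\in(0,\frac12)$, let $k_0=\lceil1/h\rceil$, $t_k=(1-k/k_0)_+$ and $\varepsilon_k=(1-h)^{(k-k_0)_+}$.
We consider the iteration
\begin{equation}\label{eq:newton}
\bx^0=(y_d,0),\qquad
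\bx^{k+1}=\bx^k-F_{\varepsilon_{k+1}}'(\bx^k)^{-1}\big(F_{\varepsilon_{k+1}}(\bx^k)-(t_{k+1}u_d,0)\big).
\end{equation}
The first $k_0$ steps remove the initial residual at $\varepsilon=1$.
The remaining ones are the continuation of \cite[Algorithm~1]{CKM} with full steps.

\begin{theorem}[Global convergence for $\kappa<1$]\label{thm:newton}
Let Assumption~\ref{ass} hold and let $\kappa<1$.
There are $c,C,\nu_0>0$ such that, for $\nu\le\nu_0$, the system \eqref{eq:F} has exactly one solution $\bx(\varepsilon)$ for each $\varepsilon\in[0,1]$.
This solution depends continuously on $\varepsilon$, and $\bx(0)$ corresponds to the unique global minimizer of \eqref{eq:P}.
For $h=c\nu^2$, the iteration \eqref{eq:newton} is well defined and
\[
\|\bx^k-\bx(0)\|_\nu\le C\nu^{-1}\sqrt{\varepsilon_k}\qquad\text{for }k\ge k_0 .
\]
Hence an accuracy $\mathrm{tol}<1$ is reached after $O(\nu^{-2}\log(1/(\nu\,\mathrm{tol})))$ steps.
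\end{theorem}
\begin{proof}
Let $\alpha=(1-\kappa)/2$.
For small $\nu$, every point covered by Lemma~\ref{lem:apriori} lies in $\mathcal U_\alpha$, together with its $\|\cdot\|_\nu$-ball of radius $\nu$.
Lemma~\ref{lem:stab} gives uniqueness, and compactness of the solution set gives continuity.
Every global minimizer solves the system for $\varepsilon=0$ and therefore equals the one given by $\bx(0)$.

Let $\hat\bx_k$ solve $F_{\varepsilon_k}(\hat\bx_k)=(t_ku_d,0)$, which is \eqref{eq:F} with $f+t_ku_d$ in place of $f$.
Then $\hat\bx_0=\bx^0$, and Lemmas~\ref{lem:theta} and~\ref{lem:stab} give
\[
\|\hat\bx_{k+1}-\hat\bx_k\|_\nu\le Ch\nu^{-1}\sqrt{\varepsilon_k},\qquad
\|\hat\bx_k-\bx(0)\|_\nu\le C\nu^{-1}\sqrt{\varepsilon_k}\quad(k\ge k_0).
\]
On sets that are bounded in $L^\infty$, the first-order Taylor remainder of $F_\varepsilon$ has $L^2$-norm at most
\[
C\big(\nu^{-1}\varepsilon^{-1/2}\|\delta p\|_\infty^2+(\|\delta y\|_\infty+\|\delta p\|_\infty)\|\delta y\|_2\big)\le C\nu^{-1}\varepsilon^{-1/2}\|\delta\bx\|_\nu^2 .
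\]
Suppose that $\|\bx^k-\hat\bx_k\|_\nu\le c\nu\sqrt{\varepsilon_k}$ with $c\le1$.
Then $\bx^k\in\mathcal U_\alpha$, and
\[
\|\bx^{k+1}-\hat\bx_{k+1}\|_\nu\le C\nu^{-1}\varepsilon_{k+1}^{-1/2}\|\bx^k-\hat\bx_{k+1}\|_\nu^2\le C'c^2\nu\sqrt{\varepsilon_{k+1}},
\]
where $C'$ does not depend on $c$.
The choice $c\le1/C'$ closes the induction.
\end{proof}

\begin{remark}
The proof only uses $\mu L_0<1$, and $C_0$ does not depend on $\mu$.
For given $R$, the theorem therefore also applies to nonlinearities such as $s^3$ if $\mu$ is small enough.
\end{remark}

\section{Embedding of parametric quadratic programs}\label{sec:embed}
From now on,
\begin{equation}\label{eq:super}
\Omega=(0,1)^n,\qquad A=-\Delta,\qquad\kappa>1 .
\end{equation}
Let $\mathcal D_{R_0}$ be the set of data $(f,y_d)$ with $y_d\in Y$ and $\|f\|_{W^{2,\infty}}+\|y_d\|_{W^{2,\infty}}\le R_0$.

A symmetric matrix $M$ is called \emph{$\beta$-banded} if all $|M_{ij}|\le\beta$ and $M_{ij}=0$ for $|i-j|>\beta$.
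A \emph{$\beta$-banded program} of size $N$ consists of such a matrix $M\in\R^{N\times N}$, vectors $\ell\in[-\beta,\beta]^N$ and $\bar t\in[0,\beta]^N$, and an index set $I$ with $\bar t_i=0$ for $i\in I$.
It represents the function $\frac12z^\top Mz+\ell^\top z$ on $\{z\ge-\bar t\}$, where the variables $z_i$, $i\in I$, act as the homotopy parameter.

\begin{theorem}[Embedding]\label{thm:embed}
Let \eqref{eq:super} hold.
There is $R_0$ such that, for every $\beta\in\N$, there are $e,N_0\in\N$ with the following property.
For every $\beta$-banded program of size $N\ge N_0$, there are data in $\mathcal D_{R_0}$ and balls $B_i\subset\Omega$ such that, for each $\nu\le N^{-340e}$, there are $\varepsilon_*\in[\nu^2,\nu]$ and a continuous map $z\colon\mathcal T\to\{z\ge-\bar t\}$ that satisfies, at all points with $\varepsilon\le3\varepsilon_*$,
\begin{gather}
|z_i-\varepsilon/\varepsilon_*|\le1/N\quad(i\in I),\qquad
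\big|\sigma^{-1}\|u\|_{L^1(B_i)}-\bar t_i-z_i\big|\le1/N\quad(i\le N),\label{eq:read}\\
(Mz+\ell)^\top(z'-z)\ge-1/N\qquad\text{for all }z'\ge-\bar t\text{ with }|z'|_\infty\le N,\ z_I'=z_I .\label{eq:VI}
\end{gather}
Here $\sigma=N^{-160e}$ and $u=-\Theta_\varepsilon(p)/\nu$.
\end{theorem}

The variables will be the masses of the control in tiny balls on a line.
They interact through the kernel $\int aG(x,\cdot)G(\cdot,x')$, where $G$ is a Green function and $a=1-\varphi''(y)p$.
The condition $\kappa>1$ allows $a$ to change sign, and this lets us prescribe the interaction.
In this section, constants may also depend on $\beta$, and $N$ is large.
All cut-off functions are built from fixed explicit splines of class $C^6$.

\subsection{Weights with prescribed interactions}
Let $\Phi(X)=-\log|X|$ for $n=2$ and $\Phi(X)=1/|X|$ for $n=3$, and let $\Phi_j=\Phi(\cdot-j\mathbf e_1)$.
The next lemma is in the spirit of Calder\'on's density theorem for products of harmonic functions \cite{Calderon}.
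Its point is that banded matrices can be produced at polynomial cost.

\begin{lemma}[Realization of banded matrices]\label{lem:weight}
For every $\beta$-banded $M\in\R^{N\times N}$, there are $\Lambda\in[1,N^C]$ and $\omega\in C^4(\R^n)$ with support in $\{|X|\le N+1\}$ such that $|\omega|\le1$, $\|\omega\|_{C^4}\le N^C$, $\omega=-1$ on the balls $B(j\mathbf e_1,N^{-C})$, $j=1,\dots,N$, and
\[
\Big|\Lambda\int\omega\,(\Phi_i+b)(\Phi_j+b)\,\mathrm dX-M_{ij}\Big|\le N^{-30}\qquad\text{for all }i,j\text{ and all }b\in[-N,N].
\]
\end{lemma}
\begin{proof}
Let $W=\sum_kz_k(\Phi_k+b)$ with $|z|_1\le2$.
For $|i-j|\le\beta$, we construct $\omega_{ij}$ with support in $\{N^{-C}\le|X-i\mathbf e_1|\le\frac12\}$ and $\|\omega_{ij}\|_{C^4}\le N^C$ such that, for all these $W$,
\begin{equation}\label{eq:pair}
\int\omega_{ij}W^2=z_iz_j+O(N^{-32}).
\end{equation}
This suffices.
Indeed, let $\Lambda\le N^C$ be an integer bound for $|\sum M_{ij}\omega_{ij}|$.
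Obtain $\omega$ from $\Lambda^{-1}\sum M_{ij}\omega_{ij}$ by subtracting cut-off functions around the points $j\mathbf e_1$.
If their radius is a sufficiently high power of $1/N$, they miss the supports of the $\omega_{ij}$ and change $\Lambda\int\omega W^2$ by at most $N^{-32}$.
Thus $\Lambda\int\omega W^2=z^\top Mz+O(N^{-31})$, and the claim follows by polarization.

To prove \eqref{eq:pair}, shift the indices so that $i=0$, and write $W=z_0\Phi+h$ and $r=|X|$.
The function $h$ is harmonic for $r<1$.

\underline{Diagonal entries.}
Let $0\le\chi\not\equiv0$ be supported in $(1,2)$ and let $d=N^{-32}$.
Since $\Delta W^2=2|\nabla W|^2$ away from the poles and $|\nabla h|\le C$ for $r\le\frac12$, we have
\[
d^{n-2}\int\Delta[\chi(r/d)]\,W^2=2d^{n-2}\int\chi(r/d)|\nabla W|^2=c_\chi z_0^2+O(d)
\]
with a constant $c_\chi>0$.
This defines $\omega_{00}$.

\underline{Off-diagonal entries.}
Let $\vartheta$ be the angle between $X$ and $\mathbf e_1$.
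Let $Y_l=\cos l\vartheta$ for $n=2$, and let $Y_l$ be the $l$-th Legendre polynomial in $\cos\vartheta$ for $n=3$.
Then $|Y_l|\le1$, $\|Y_l\|_{L^2(S^{n-1})}^2\ge c/l$ for $l\ge1$, and $h=\sum_{l\ge0}h_lr^lY_l$, where $|h_0|\le CN$ and, for $l\ge1$,
\begin{equation}\label{eq:hl}
h_l=\frac1l\sum_{k\ne0}z_kk^{-l}\quad(n=2),\qquad h_l=\sum_{k\ne0}\frac{z_k}{|k|}k^{-l}\quad(n=3).
\end{equation}
For $l\ge1$, orthogonality yields
\[
r^{-l}\int_{S^{n-1}}Y_l\,W(r\,\cdot)^2=2\|Y_l\|^2z_0h_l\,\Phi(r)+H_l(r),\qquad H_l(r)\coloneqq r^{-l}\int_{S^{n-1}}Y_l\,h(r\,\cdot)^2 .
\]
As $Y_l$ is orthogonal to $Y_kY_{k'}$ for $k+k'<l$, the function $H_l$ is a power series.
It is bounded by $CN^2l$ on the complex disc $|r|\le\frac12$.
For $K\in\N$ and $r\in[\frac1{32},\frac1{16}]$, we therefore have
\[
|H_l^{(K)}(r)|\le CN^2l\,K!\,4^K,\qquad|\Phi^{(K)}(r)|\ge(K-1)!\,16^K,
\]
and $\Phi^{(K)}$ has constant sign.
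Let $S(r)$ be the multiple of $((32r-1)(2-32r))_+^{K+5}$ with integral one.
By Cauchy's estimates, $\|S^{(K)}\|_{C^4}\le C^KK!$.
Integrating by parts $K$ times in $r$, we find that a multiple $\tilde\omega_l$ of $S^{(K)}(r)r^{1-n-l}Y_l$ satisfies
\begin{equation}\label{eq:mode}
\int\tilde\omega_lW^2=z_0h_l+O(N^2l^2K4^{-K}),\qquad\|\tilde\omega_l\|_{C^4}\le C^{K+l}.
\end{equation}

It remains to recover $z_j$, $0<|j|\le\beta$, from the $h_l$.
Let $Q_0$ be the Lagrange polynomial with $Q_0(1/j)=1$ and $Q_0(1/k)=0$ for all other $0<|k|\le2\beta$.
Put $Q(s)=Q_0(s)(js)^L=\sum_lc_ls^l$ with $L\ge1$.
The sum runs over $L\le l\le L+4\beta$, we have $|c_l|\le C^L$, and $|Q(1/k)|\le C2^{-L}$ for $|k|>2\beta$.
By \eqref{eq:hl}, the combination $\sum_llc_lh_l$ for $n=2$, or $|j|\sum_lc_lh_l$ for $n=3$, equals $z_j+O(2^{-L})$.
Let $\omega_{0j}$ be the same combination of the $\tilde\omega_l$.
Choosing first $L$ and then $K$ as sufficiently large multiples of $\lceil\log N\rceil$, we obtain \eqref{eq:pair} and the bound on $\|\omega_{0j}\|_{C^4}$ from \eqref{eq:mode}.
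\end{proof}

\subsection{Construction of the data}
We append nine indices $N+1,\dots,N+9$, which do not belong to $I$ and will serve to cancel the far field.
For these, we extend $M$ and $\ell$ by zero and set $\bar t_i=N^{11}$.
Let $\omega$ and $\Lambda$ be given by Lemma~\ref{lem:weight} for the extended matrix, and set
\begin{equation}\label{eq:scales}
\rho=N^{-e},\quad\rho_1=\rho^{18},\quad\rho_2=\rho^{23},\quad\delta'=\rho^{93},\quad\sigma=\rho^{160},\quad\nu\le\rho^{340}.
\end{equation}
The symbol $\tO(s)$ denotes a quantity bounded by $N^Cs$ with $C$ independent of $e$.
The exponent $e$ is fixed so large that each of the finitely many terms $\tO(\rho^{1/2})$ below is at most $N^{-30}$.

\underline{The reference state.}
After replacing $\varphi(s)$ by $-\varphi(-s)$ and changing the signs of $y,p,f,y_d$ if necessary, we have $\varphi''(s_1)<-1/\mu$ for some rational $s_1$.
Let $k(s)=s+\mu\varphi'(s)$ and $s_2=\lceil k(s_1)\rceil$.
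For small $\delta$, the function $k-\delta\varphi'$ has a negative derivative at $s_1$ and is bounded from below by $s$.
Its minimum over $[s_1,\infty)$ is thus attained at a critical point in $[s_1,s_2]$.
Hence we can fix $s_0\in[s_1,s_2]$ and $\delta$ with
\begin{equation}\label{eq:s0}
\varphi''(s_0)=-\frac1{\mu-\delta},\qquad\tfrac12\rho^5\le\delta\le2\rho^5,\qquad k(s_0)\le\min_{s\ge s_1}k(s)+\rho .
\end{equation}
Let $\psi_0(x)=\zeta(\prod_i\sin\pi x_i)$, where $\zeta$ is a concave spline with $\zeta(t)=2t$ for $t\le\frac14$ and $\zeta(t)=1$ for $t\ge\frac34$.
Then $0\le\psi_0\le1$, $-\Delta\psi_0\ge0$, $\psi_0=\Delta\psi_0=0$ on $\partial\Omega$, and $\psi_0=1$ on a fixed ball $B_0$ around the center $x_c$ of $\Omega$.
Since $\varphi'\ge0$, there is $C_1>1/\mu$ with
\begin{equation}\label{eq:C1}
\varphi'(s+t)-\varphi'(s)\ge-C_1t\qquad\text{for all }t\ge0,\ |s|\le|s_1|+|s_2| .
\end{equation}
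Fix a cut-off function $0\le\chi_0\le1$ with compact support in $\Omega$ that equals one on $\{2\mu C_1\psi_0\ge1\}$, and put
\[
\bar y=s_0\chi_0,\qquad\mathcal L=-\Delta+\varphi'(\bar y).
\]

\underline{The sites.}
Let $x^i=x_c+i\rho\mathbf e_1$.
Let $d_i=\rho_1$ for $i\in I$ and $d_i=\rho_2$ otherwise, and put $B_i=B(x^i,d_i+\rho_2)$.
Choose cut-off functions $0\le\chi_i\le1$ that are supported in $B_i$, equal one on $B(x^i,d_i)$, and satisfy $\|\chi_i\|_{C^j}\le C\rho_2^{-j}$ for $j\le4$.
With $c_2=1/(2\pi)$ and $c_3=1/(4\pi)$, define
\[
\eta=\frac{c_n^2\,\delta\rho^{4-n}}{(\mu-\delta)\Lambda}\in[\rho^8,\rho^5],\qquad
g_i=\begin{cases}\sigma/\rho,&i\in I,\\ \eta\sigma\ell_i,&i\notin I,\end{cases}\qquad
\tau_*=\frac{\sigma^2}{\rho\,|B(0,\rho_1)|},\qquad\varepsilon_*=\frac{4\nu\tau_*}{\mu^2}.
\]
Since $\tau_*$ is a constant multiple of $\rho^{319-18n}$, we have $\nu^2\le\varepsilon_*\le\nu$.
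Note that $\tau/\tau_*=\varepsilon/\varepsilon_*$.

\underline{The data.}
With $\omega_\rho(x)=\omega((x-x_c)/\rho)$, we set
\begin{equation}\label{eq:data}
\begin{gathered}
\bar\psi=(\mu-\delta-\delta')\psi_0-\delta\omega_\rho+\sum_{i\ge1}(\delta'-g_i)\chi_i,\qquad
\bar u=\sigma\sum_{i\ge1}\bar t_i\frac{\chi_i}{\|\chi_i\|_1},\\
f=-\Delta\bar y+\varphi(\bar y)-\bar u,\qquad y_d=\bar y+\mathcal L\bar\psi .
\end{gathered}
\end{equation}
By \eqref{eq:scales}, $\|\bar\psi-\mu\psi_0\|_{C^4}+\|\bar u\|_{C^2}=\tO(\rho)$.
Hence $(f,y_d)\in\mathcal D_{R_0}$ with $R_0$ depending only on $\varphi$, $\mu$ and $n$.
In particular, Lemma~\ref{lem:apriori} holds on $\mathcal T$ with a fixed constant.
As $\omega_\rho=-1$ on the balls $B_i$, $i\ge1$, the function $\bar g\coloneqq\mu-\bar\psi$ satisfies
\begin{equation}\label{eq:slack}
\bar g=g_i\ \text{ on }B(x^i,d_i),\qquad\bar g\ge g_i\ \text{ on }B_i,\qquad\bar g\ge\delta'\ \text{ outside }\textstyle\bigcup_{i\ge1}B_i .
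\end{equation}

For a point of $\mathcal T$ with residual $(r_1,r_2)$, we write
\[
\psi=-p,\qquad w=y-\bar y,\qquad q=\psi-\bar\psi,\qquad v=u-\bar u+r_1 .
\]
The equations become
\begin{equation}\label{eq:diff}
\begin{aligned}
-\Delta w+\varphi(y)-\varphi(\bar y)&=v,\\
(-\Delta+\varphi'(y))\,q&=-w-(\varphi'(y)-\varphi'(\bar y))\bar\psi-r_2 .
\end{aligned}
\end{equation}

\subsection{Localization of all solutions}
A lower bound for path following has to exclude detours through solutions far from $\bar y$.
We do this by a maximum principle for the limit problem.
The argument on the contact set follows an idea of Pieper and Vexler \cite{PV}.

\begin{lemma}[Localization]\label{lem:local}
As $N\to\infty$, we have $\|w\|_2+\|q\|_\infty\to0$, uniformly over all $\beta$-banded programs, all $\nu\le\rho^{340}$, and all points of $\mathcal T$ with $\varepsilon\le3\varepsilon_*$.
\end{lemma}
\begin{proof}
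By \eqref{eq:Linf} and \eqref{eq:diff},
\begin{equation}\label{eq:q}
\|q\|_\infty\le C(\|w\|_2+\nu).
\end{equation}
It is thus enough to show that every sequence of such points with $N\to\infty$ has a subsequence with $\|w\|_2\to0$.
By Lemma~\ref{lem:apriori} and the adjoint equation, we may assume that $s_0\to s_*$, that $y\to y_*$ weakly in $H_0^1$ and strongly in $L^2$, and that $\psi\to\psi_*$ uniformly and weakly in $Y$.
Then $y_*$ is bounded, $|\psi_*|\le\mu$, and $u$ converges weakly in $H^{-1}$ to some $u_*$.
Since $\tau\to0$, \eqref{eq:split} shows that
\begin{equation}\label{eq:signs}
u_*\ge0\ \text{ in }\{\psi_*>-\mu\},\qquad u_*\le0\ \text{ in }\{\psi_*<\mu\}.
\end{equation}
With $\bar y_*=s_*\chi_0$ and $w_*=y_*-\bar y_*$, there is a bounded $V\ge0$ such that
\[
(-\Delta+V)w_*=u_*,\qquad(-\Delta+\varphi'(y_*))\psi_*=\mu(-\Delta+\varphi'(\bar y_*))\psi_0-w_*\ge-w_* .
\]

\underline{Step 1: $w_*\ge0$.}
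The set $E=\{\psi_*=-\mu\}$ is a compact subset of the open set $O=\{\psi_*<0\}$.
In $O$ we have $\Delta w_*\ge-C$, so that $w_*+C|x|^2$ is subharmonic there.
We take its upper semicontinuous representative.
If $w_*$ were negative at a point of $E$, then $-\Delta\psi_*\ge-w_*\ge c>0$ near this point, which is impossible at a minimum of $\psi_*$.
Hence $w_*\ge0$ on $E$.

Let $\chi\in C_c^\infty(O)$ equal one near $E$, let $m_s$ be a radial mollifier of radius $s$, and put $w_s=\chi\,(w_**m_s)+(1-\chi)w_*$.
Then $w_s\to w_*$ in $H_0^1$ as $s\to0$.
Moreover, $w_s$ is continuous near $E$, and $w_s\ge-Cs^2$ on $E$ by the mean value inequality.
For small $s$, the function $(w_s+s)_-\in H_0^1$ therefore vanishes near $E$, and \eqref{eq:signs} gives $\langle u_*,(w_s+s)_-\rangle\ge0$.
In the limit,
\[
0\le\langle u_*,(w_*)_-\rangle\le-\|\nabla(w_*)_-\|_2^2 .
\]

\underline{Step 2: $w_*=0$.}
The function $q_*=\psi_*-\mu\psi_0$ solves $(-\Delta+\varphi'(y_*))q_*=-h_*$, where
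\[
h_*=w_*+\mu\psi_0\big(\varphi'(y_*)-\varphi'(\bar y_*)\big).
\]
By \eqref{eq:s0}, $s_*$ minimizes $k$ on $[s_1,\infty)$.
Hence $h_*\ge(1-\psi_0)w_*$ where $\chi_0=1$.
Elsewhere, $h_*\ge\frac12w_*$ by \eqref{eq:C1}.
If $h_*\not\equiv0$, then $q_*<0$ and thus $\psi_*<\mu$ in $\Omega$.
In this case $u_*\le0$, which gives $w_*\le0$.
If $h_*\equiv0$, then $\psi_*=\mu\psi_0\ge0$ and $u_*\ge0$.
In this case $w_*$ is a nonnegative supersolution that vanishes on $\{\psi_0<1\}$, and the strong maximum principle applies.
In both cases, $w_*=0$.
\end{proof}

\subsection{Reduction to the quadratic program}
Let $G$ be the Dirichlet Green function of $\mathcal L$, and define
\[
a=1+\varphi''(\bar y)\bar\psi,\qquad a_0=1+(\mu-\delta)\varphi''(\bar y)\psi_0,\qquad
\mathcal K(x,x')=\int_\Omega a\,G(x,\cdot)\,G(x',\cdot).
\]
We write $\mathcal K$ also for the integral operator $\mathcal L^{-1}a\mathcal L^{-1}$ with this kernel.
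The matrix with entries $\mathcal K(x^i,x^j)$ is denoted by $\mathsf K$, and $\mathsf K_0$ is the same matrix with $a_0$ in place of $a$.

\begin{lemma}[Properties of $\mathcal K$]\label{lem:kernel}$\;$
\begin{enumerate}
\item $\mathcal K$ is bounded and $\frac12$-H\"older continuous, uniformly in $N$.
On $\Omega_0\times\Omega_0$, where $\Omega_0=\{\psi_0\ge\frac12\}$, we have $\mathcal K\ge c_0>0$.
\item $\mathsf K=\mathsf K_0+\eta(M+\mathsf E)$ with $|\mathsf E_{ij}|\le CN^{-30}$.
\item $\mathsf K_0$ is positive semidefinite.
If $\sum_jz_jj^l=0$ for $l=0,\dots,8$, then $|\mathsf K_0z|_\infty=\tO(\rho^9)|z|_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:s0}, \eqref{eq:C1} and \eqref{eq:data},
\[
a=a_0+\frac{\delta}{\mu-\delta}\,\omega_\rho+O(\delta'),\qquad a_0\ge\tfrac12(1-\psi_0),\qquad a_0=0\ \text{ on }B_0 .
\]
\underline{Point 1.}
The operator $\mathcal L^{-1}$ maps $L^2$ boundedly into $H^2\subset C^{0,1/2}$.
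By duality, $x\mapsto G(x,\cdot)\in L^2$ is bounded and $\frac12$-H\"older continuous.
The lower bound holds because $a\ge\frac12(1-\psi_0)-C\delta$ and $G$ dominates the positive Green function of $-\Delta+C$.

\underline{Point 2.}
The symmetric function $G(x,x')-c_n\Phi(x-x')$ and its Laplacian in $x$ are bounded in $L^2(\Omega)$, uniformly in $x'$.
It is therefore bounded and $\frac12$-H\"older continuous near $(x_c,x_c)$.
For $X$ in the support of $\omega$, this gives
\[
G(x^j,x_c+\rho X)=c_n\rho^{2-n}\big(\Phi_j(X)+b+\tO(\rho^{1/2})\big)
\]
with a constant $|b|\le C\log(1/\rho)\le N$.
The claim follows from Lemma~\ref{lem:weight}, the definition of $\eta$, and $\delta'\le\rho\eta$.

\underline{Point 3.}
Semidefiniteness follows from $a_0\ge0$.
For $x\notin B_0$, the function $G(\cdot,x)$ solves a homogeneous equation with constant coefficients in $B_0$.
Its ninth derivatives are thus bounded near $x_c$.
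Taylor expansion along $\mathbf e_1$ gives $|\sum_jz_jG(x^j,x)|\le C(N\rho)^9|z|_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:embed}]
Consider a point of $\mathcal T$ with $\varepsilon\le3\varepsilon_*$, and let $g=\mu-\psi=\bar g-q$.
By \eqref{eq:split} and Lemma~\ref{lem:apriori},
\begin{equation}\label{eq:comp}
u^+g\le u^+(g+\nu u^+)=\tau,\qquad g\ge-C\sigma\rho^{10},\qquad\nu u^+\le C\sigma\rho^{10}.
\end{equation}
The scales \eqref{eq:scales} give
\begin{equation}\label{eq:tau}
\tau/\delta'\le C\sigma\rho^9,\qquad\tau|B_i|\le C\sigma^2\rho^9\quad(i\notin I),\qquad\tau|B_i|\le C\sigma^2/\rho\quad(i\in I).
\end{equation}

\underline{Step 1: linearization.}
By \eqref{eq:diff}, we have $\mathcal Lw=v+O(w^2)$ and $\mathcal Lq=-aw-r_2+O(w^2+|wq|)$.
Since $|w|\le(-\Delta)^{-1}|v|$, we also have $\|w\|_{5/2}\le C\|v\|_1$.
As $w$ is bounded, it follows that
\[
\|w^2\|_2\le\|w\|_{5/2}\|w\|_{10}\le C\|v\|_1\|w\|_2^{1/5}.
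\]
Together with \eqref{eq:Linf} and \eqref{eq:q}, this yields
\begin{equation}\label{eq:lin}
\|q+\mathcal Kv\|_\infty\le C\|v\|_1\|w\|_2^{1/5}+C\nu .
\end{equation}

\underline{Step 2: the total mass.}
By Lemma~\ref{lem:local} and \eqref{eq:split}, $u^-\le C\tau$ in $\Omega$ and $u^+\le C\tau$ outside $\Omega_0$.
Hence $v$ differs from $u^+1_{\Omega_0}$ by at most $CN^{11}\sigma$ in $L^1$.
Let $\mathfrak m=\int_{\Omega_0}u^+$.
By \eqref{eq:lin} and Lemmas~\ref{lem:local} and~\ref{lem:kernel},
\[
q\le-\tfrac12c_0\mathfrak m+CN^{11}\sigma\qquad\text{on }\Omega_0 .
\]
If $\mathfrak m$ exceeded a large constant times $N^{11}\sigma$, we would have $g\ge\bar g+\sigma$ on $\Omega_0$.
By \eqref{eq:slack}, $g$ would then be at least $\sigma/\rho$ on $B_i$ for $i\in I$, at least $\sigma/2$ on the other balls, and at least $\delta'$ on the rest of $\Omega_0$.
Then $u^+\le\tau/g$ and \eqref{eq:tau} would give $\mathfrak m\le CN\sigma$, a contradiction.
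Therefore
\begin{equation}\label{eq:mass}
\mathfrak m+\|v\|_1+\|w\|_2+\|q\|_\infty\le CN^{11}\sigma .
\end{equation}

\underline{Step 3: complementarity at the sites.}
Define
\[
t_i=\sigma^{-1}\int_{B_i}u^+\ge0,\qquad z_i=t_i-\bar t_i\qquad(1\le i\le N+9).
\]
These numbers are continuous on $\mathcal T$, and $|z|_1\le CN^{11}$.
The first $N$ of them form the map in the theorem.
The second estimate in \eqref{eq:read} follows from $u^-\le C\tau$.

For $i\in I$, we have $g+\nu u^+=(1+\tO(\rho))\sigma/\rho$ on $B(x^i,\rho_1)$ and $g\ge\sigma/(2\rho)$ on the rest of $B_i$, whose relative volume is $O(\rho^5)$.
By \eqref{eq:comp}, $z_i=\tau/\tau_*+\tO(\rho)$, which completes the proof of \eqref{eq:read}.

Outside the balls we have $g\ge\delta'/2$, so that $u^+\le C\sigma\rho^9$ there.
Using \eqref{eq:lin}, \eqref{eq:mass}, the H\"older continuity of $\mathcal K$ and $\rho_1^{1/2}=\rho^9$, we obtain
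\[
-q=\sigma(\mathsf Kz)_i+\tO(\sigma\rho^9)\qquad\text{on }B_i .
\]
Let $\lambda=\ell+\eta^{-1}\mathsf Kz$ and $i\notin I$.
By \eqref{eq:slack} and $\eta\ge\rho^8$,
\[
g(x^i)=\eta\sigma(\lambda_i+\tO(\rho)),\qquad g\ge\eta\sigma(\lambda_i-\tO(\rho))\quad\text{on }B_i .
\]
We insert the first relation into the lower bound for $g$ in \eqref{eq:comp}, and the second one into $\int_{B_i}u^+g\le\tau|B_i|$.
With \eqref{eq:tau}, this gives
\begin{equation}\label{eq:KKT}
\lambda_i\ge-\tO(\rho),\qquad t_i\lambda_i\le\tO(\rho)\qquad(i\notin I).
\end{equation}

\underline{Step 4: removal of the far field.}
Let $z'$ be as in \eqref{eq:VI}.
By Lagrange interpolation at the nodes $N+1,\dots,N+9$, we can append nine entries of size at most $CN^{10}$ such that $\sum_jz_j'j^l=0$ for $l=0,\dots,8$.
The extended vector still satisfies $z'\ge-\bar t$.
By \eqref{eq:KKT} and Lemma~\ref{lem:kernel},
\begin{align*}
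-\tO(\rho)\le\lambda^\top(z'-z)
&=(Mz+\ell)^\top(z'-z)+z^\top\mathsf E(z'-z)+\eta^{-1}\big(z^\top\mathsf K_0z'-z^\top\mathsf K_0z\big)\\
&\le(Mz+\ell)^\top(z'-z)+CN^{-8}+\tO(\rho).
\end{align*}
Since $M$ and $\ell$ vanish at the appended indices, this is \eqref{eq:VI}.
\end{proof}

\begin{remark}[Computability]\label{rem:comp}
We call $\varphi$ and $\mu$ \emph{efficiently computable} if $\mu$ and the values of $\varphi,\varphi',\varphi''$ on any fixed bounded interval can be computed with error $1/j$ in time polynomial in $j$.
In this case the construction takes polynomial time for rational programs.
A search on a grid of width $\rho^6$ finds $s_0$ as in \eqref{eq:s0}, since $\varphi''$ is locally Lipschitz.
The weight $\omega$ is an explicit sum of polynomially many terms of polynomial size, built from splines of degree $O(\log N)$.
Hence \eqref{eq:data} can be evaluated with error $1/j$ in time polynomial in $j$ and the size of the program.
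\end{remark}

\section{Complexity of path following}\label{sec:complexity}
We now build a banded program whose stationary points carry out a computation.
It consists of weakly coupled variables, each of which follows an S-shaped curve with a left, a middle and a right branch.
The parameter swings back and forth, and at each turn the coupling decides which variable passes to another branch.

\subsection{Switching systems}
A \emph{switching system} of range $r$ consists of $m$ switches in a row, each with a state in $\{\sL,\sM,\sR\}$, and of two rules.
The \emph{lower rule} decides whether switch $i$ is selected, as a function of $i$ and of which switches within distance $r$ of $i$ are in state $\sL$.
The \emph{upper rule} does the same, but sees which of these switches are in state $\sR$.
\begin{itemize}
\item If the lower rule selects exactly one switch and its state is not $\sL$, a \emph{lower move} exchanges $\sM$ and $\sR$ at this switch.
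\item If the upper rule selects exactly one switch and its state is not $\sR$, an \emph{upper move} exchanges $\sL$ and $\sM$ at this switch.
\end{itemize}
A \emph{run} is a sequence $s^0,\dots,s^K$ with $K$ even.
It starts at $s^0=(\sR,\dots,\sR)$, alternates between lower and upper moves, beginning with a lower one, and ends in a state in which the lower rule selects nothing.
A move does not change what its own rule sees, so both moves are involutions.
Since $s^0$ admits no upper move, the states of a run are distinct.

By a \emph{machine} we mean a deterministic one-tape Turing machine that halts on every input without leaving the cells of the input.

\begin{lemma}[Simulation of a machine]\label{lem:machine}
For every machine there are $r$ and $C$ with the following property.
From an input of length $l$, one can construct in polynomial time a switching system of range $r$ with $l\le m\le Cl$, and an index $i_0$.
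The system has a run, $K/2$ is at least the running time of the machine, and $s^K_{i_0}\ne\sL$ if and only if the machine accepts.
\end{lemma}
\begin{proof}
\underline{Step 1: a reversible computation.}
We use the tree traversal of Lange, McKenzie and Tapp \cite{LMT}.
We may assume that the machine keeps its input on a read-only track, starts on the last cell in a state that it never enters again, and accepts or rejects on that cell.
We may also assume that it first checks that its work track is blank, and stops in an error state otherwise.

Join every configuration of length $l$ to its successor.
The component of the initial configuration is a tree, and the final configuration is its only vertex without a successor.
By our conventions, the initial configuration is a leaf, and no other vertex of the tree has the initial state with the head on the last cell.
The edges at a configuration are determined by a bounded neighborhood of the head, and we order them cyclically.
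Walk from the initial configuration, always leaving a vertex along the edge that follows the edge of arrival.
This walk would visit the whole tree before returning, and we stop it at the final configuration.

If the next edge is stored in the finite control, then both the next and the previous step are determined by a bounded neighborhood of the head, and change only this neighborhood.
The beginning and the end of the walk can be recognized from the cell under the head.

\underline{Step 2: one bit at a time.}
Encode each cell, including the head and the control if present, by a block of bits of fixed length.
One of these bits indicates the accepting state.
Add to each block a marker bit for each of the finitely many possible local updates.
Carry out a step by setting its marker, flipping the bits that have to change from left to right, and clearing the marker.
This gives strings $c_0,\dots,c_T\in\{0,1\}^J$, with $J\le Cl$, in which consecutive strings differ in one bit.
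The number $T$ is at least the running time.

If a marker is set, it determines the update, and the bits near it show how far the update has advanced.
If no marker is set, the neighborhood of the head determines the next and the previous marker.
Hence there are a \emph{forward} and a \emph{backward rule}, both of bounded range, which select in $c_k$ exactly the bit flipped next (for $k<T$) and exactly the bit flipped last (for $0<k<T$).
We let the backward rule select nothing in $c_0$ and $c_T$.
For some constant $r_0$, no $c_k$ with $k\ge1$ agrees with $c_0$ on the last $r_0$ bits, and the first flipped bit $j_0$ is among these.
Adding $c_0$ modulo two to all strings, we may assume that $c_0=0$.

\underline{Step 3: the switches.}
Take switches $A_1,D_1,G_1,\dots,A_J,D_J,G_J,Z$ in this order.
The switch $A_j$ stores the bit $0$ in state $\sR$ and $1$ otherwise.
The switch $D_j$ stores $0$ in state $\sL$ and $1$ otherwise.
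Write $S_1,\dots,S_{2J+1}$ for $D_1,G_1,\dots,D_J,G_J,Z$.
The lower rule selects
\begin{itemize}
\item $S_i$, $i\le2J$, if neither $S_i$ nor $S_{i+1}$ is $\sL$, and $i=1$ or $S_{i-1}$ is $\sL$;
\item $Z$, if $D_j$ and $G_j$ are $\sL$ for the last $r_0$ indices $j$;
\item $A_j$, if the backward rule selects $j$ in the string stored in the $D$'s, and $G_{j'}$ is $\sL$ for every bit $j'$ within its range.
\end{itemize}
The upper rule selects
\begin{itemize}
\item $S_i$, $i\le2J$, if $S_i$ is not $\sR$ and $S_{i+1}$ is $\sR$;
\item $D_j$, if the forward rule selects $j$ in the string stored in the $A$'s, unless $j=j_0$ and $Z$ is $\sR$.
\end{itemize}
During the first $4J$ moves, only the first clause of each rule applies.
These moves take $S_1,\dots,S_{2J}$, one after the other, from $\sR$ through $\sM$ to $\sL$.
The next lower move takes $Z$ to $\sM$, and both stored strings are now $c_0$.
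From then on, the $G_j$ stay in $\sL$ and no $S_i$ is in $\sR$, and only the last clause of each rule applies.
An upper move advances the $D$'s from $c_k$ to $c_{k+1}$, and the following lower move does the same for the $A$'s.
The run ends when the $D$'s store $c_T$, so that $K=4J+2T$.
We let $i_0$ be the position of the switch $D_j$ that stores the accepting bit of the last cell.
\end{proof}

\subsection{Realization by a quadratic program}
Consider a switching system of range $r$.
Constants in this subsection depend only on $r$.
Define
\[
U(s)=-\tfrac12s^2+(s-1)_+^2+(-s-1)_+^2,\qquad
U'(s)=\begin{cases}s+2,&s\in\mathcal I_\sL\coloneqq(-\infty,-1],\\ -s,&s\in\mathcal I_\sM\coloneqq[-1,1],\\ s-2,&s\in\mathcal I_\sR\coloneqq[1,\infty).\end{cases}
\]
We have $U'=1$ exactly at $-1$ and $3$, and $U'=-1$ exactly at $-3$ and $1$.
The points of $\{-1,3\}^m$ are called \emph{upper corners}; their entries $3$ mark the switches in state $\sR$.
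The points of $\{-3,1\}^m$ are called \emph{lower corners}; their entries $-3$ mark the switches in state $\sL$.
A corner thus contains exactly the information that the corresponding rule sees.

Although the rules need not be symmetric, they can be encoded in a gradient.
Let $b$ be a $C^1$ quadratic spline with $b'=1$ on $[-1,1]$ and $b'=0$ outside $[-2,2]$.
For an index $i$, let $\mathcal W_i$ be the set of indices within distance $r$ of $i$.
For $v\in\{\pm1,\pm3\}^{\mathcal W_i}$, put
\[
L(\xi)=\sum_{j\in\mathcal W_i}10^{\,j-i+r+1}(\xi_j-v_j),\qquad H_{i,v}(\xi)=b\big(L(\xi)+\xi_i-v_i\big)-b\big(L(\xi)\big).
\]
At every other point of $\{\pm1,\pm3\}^{\mathcal W_i}$, both arguments of $b$ have modulus at least $14$.
Hence $\nabla H_{i,v}$ equals $\mathbf e_i$ near $v$ and vanishes near the other points.
A sum of such functions with signs gives a function $H$ with $|\nabla H|_\infty\le C$ such that, within a fixed $\ell^\infty$-distance of the corners,
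\begin{equation}\label{eq:H}
\begin{aligned}
&\text{at an upper corner:}&&\partial_iH=+1\text{ if $i$ is selected},&&\partial_iH=-1\text{ otherwise},\\
&\text{at a lower corner:}&&\partial_iH=-1\text{ if $i$ is selected},&&\partial_iH=+1\text{ otherwise}.
\end{aligned}
\end{equation}
Fix a rational $\alpha>0$ that is sufficiently small in terms of $r$, and let $\Psi(\xi)=\sum_iU(\xi_i)-\alpha H(\xi)$.
Using $-(t_+)^2=-t^2+((-t)_+)^2$, we can write
\[
\Psi(\xi)=Q(\xi)+\sum_k\gamma_k\big(L_k(\xi)\big)_+^2
\]
with a quadratic polynomial $Q$, affine functions $L_k$, and weights $\gamma_k>0$ from a fixed finite set.
We define
\begin{equation}\label{eq:E}
\mathcal E(\xi,\zeta,d)=Q(\xi)+\sum_k\gamma_k\big(L_k(\xi)+\zeta_k\big)^2-\sum_i(d_i-1)\xi_i,\qquad\xi\ge-10,\quad\zeta\ge0,\quad d\ge0,
\end{equation}
and let $I$ be the set of indices of the variables $d_i$.
Each switch contributes a bounded number of variables and terms, and these involve only its window $\mathcal W_i$.
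If the variables are ordered by switches, \eqref{eq:E} is therefore, up to an additive constant, a $\beta$-banded program of size $N$, where $m\le N\le Cm$ and $\beta$ depends only on $r$.

\begin{lemma}[The path follows the run]\label{lem:follow}
Let the switching system have a run $s^0,\dots,s^K$, and let $m$ be large.
Apply Theorem~\ref{thm:embed} to \eqref{eq:E}, and write $z=(\xi,\zeta,d)$.
\begin{enumerate}
\item Along every continuation path, $\varepsilon$ rises from $\varepsilon_*/2$ to $\varepsilon_*$ at least $K/2$ times.
\item If a connected subset of $\mathcal T$ contains a point with $\varepsilon=1$, then all its points with $\varepsilon=0$ satisfy $|\xi_i+3|\le\frac12$ for $s^K_i=\sL$, and $|\xi_i-1|\le\frac12$ otherwise.
\end{enumerate}
\end{lemma}
\begin{proof}
\underline{Step 1: the equation for $\xi$.}
Let $\varepsilon\le3\varepsilon_*$ and $\theta=\varepsilon/\varepsilon_*-1\in[-1,2]$.
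Let $\mathcal E_2$ be the part of $\mathcal E$ that is homogeneous of degree two in $(\xi,\zeta)$.
For $\zeta\ge0$, we have
\[
\mathcal E_2(\xi,\zeta)\ge\lim_{s\to\infty}s^{-2}\Psi(s\xi)=\tfrac12|\xi|_2^2,\qquad\mathcal E_2(\xi,\zeta)\ge c|\zeta|_2^2-C|\xi|_2^2 .
\]
Thus $\mathcal E_2\ge c|(\xi,\zeta)|_2^2$, and \eqref{eq:VI} with $z'=(0,0,d)$ gives $|(\xi,\zeta)|_2\le C\sqrt N$.
We may now use \eqref{eq:VI} to raise a single variable by one, or to move it to its lower bound.
This yields
\[
\partial_j\mathcal E(z)\ge-1/N,\qquad(z_j+\bar t_j)\,\partial_j\mathcal E(z)\le1/N\qquad(j\notin I).
\]
For the variable $\zeta_k$, it follows that $\min\{\zeta_k,L_k+\zeta_k\}=O(N^{-1/2})$, that is, $L_k+\zeta_k=(L_k)_++O(N^{-1/2})$.
Consequently,
\[
\partial_{\xi_i}\mathcal E=U'(\xi_i)-\alpha\,\partial_iH(\xi)-\theta+O(N^{-1/2}).
\]
The first inequality now shows that $U'(\xi_i)\ge-2$, and hence $\xi_i\ge-4$.
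The second one then gives $\partial_{\xi_i}\mathcal E\le1/N$.
For large $N$, we conclude that
\begin{equation}\label{eq:switch}
\big|U'(\xi_i)-\theta-\alpha\,\partial_iH(\xi)\big|\le\alpha/2\qquad(i=1,\dots,m).
\end{equation}

\underline{Step 2: adjacent cells.}
For $s\in\{\sL,\sM,\sR\}^m$, let $\mathcal C(s)$ be the closed set of points of $\mathcal T$ with $\varepsilon\le3\varepsilon_*$ and $\xi_i\in\mathcal I_{s_i}$ for all $i$.
If $\varepsilon=3\varepsilon_*$, then \eqref{eq:switch} forces $\xi_i>3$ for all $i$.
We can therefore add all points of $\mathcal T$ with $\varepsilon\ge3\varepsilon_*$ to $\mathcal C(s^0)$ without creating new intersections.
The cells now cover $\mathcal T$.
Consider a point of $\mathcal C(s^k)$ with $\varepsilon\le3\varepsilon_*$.

Suppose that $\xi_i=-1$ for some $i$, which requires $k\ge1$.
By \eqref{eq:switch}, $\theta$ and all $U'(\xi_j)$ equal $1+O(\alpha)$.
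Thus $\xi$ is within $O(\alpha)$ of the upper corner of $s^k$, and \eqref{eq:H} applies.
The upper rule selects exactly one switch $j$ in $s^k$, and $\xi_j\le1$.
If $j\ne i$, then \eqref{eq:H} and \eqref{eq:switch} give $U'(\xi_j)\ge U'(\xi_i)+\alpha>1$, which is impossible for $\xi_j\le1$.
Hence $i$ is the switch of the upper move.

Suppose next that $\xi_i=1$ for some $i$, or that $\varepsilon=0$.
Then $\theta=-1+O(\alpha)$, and $\xi$ is within $O(\alpha)$ of the lower corner of $s^k$.
If $k<K$, the lower rule selects exactly one switch $j$, and $\xi_j\ge-1$.
Therefore $-1\le U'(\xi_j)\le\theta-\alpha/2$, which excludes $\varepsilon=0$.
For every $k$, the switches $i$ that are not selected satisfy $U'(\xi_i)\ge\theta+\alpha/2>-1$, so that $\xi_i\ne1$.

It follows that $\mathcal C(s^k)$ meets no cells other than $\mathcal C(s^{k-1})$ and $\mathcal C(s^{k+1})$, where these are defined.
On $\mathcal C(s^{k-1})\cap\mathcal C(s^k)$, we have $\varepsilon\le\varepsilon_*/2$ for odd $k$ and $\varepsilon\ge\varepsilon_*$ for even $k$.
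Among the cells of the run, only $\mathcal C(s^K)$ can contain a point with $\varepsilon=0$, and at such a point $\xi$ is within $O(\alpha)$ of the lower corner of $s^K$.

\underline{Step 3: conclusion.}
The union of the cells of the run is closed and disjoint from the closed union of the other cells.
It therefore contains every connected subset of $\mathcal T$ that meets $\varepsilon=1$.
This proves Point~2.
A continuation path starts in $\mathcal C(s^0)$ and ends in $\mathcal C(s^K)$.
At the first time at which it reaches $\bigcup_{j\ge k}\mathcal C(s^j)$, $k\ge1$, it lies in $\mathcal C(s^{k-1})\cap\mathcal C(s^k)$.
These times are ordered by $k$, which proves Point~1.
\end{proof}

\subsection{Lower bounds above the threshold}
\begin{theorem}[Exponential paths and PSPACE-hardness for $\kappa>1$]\label{thm:main}
Let $n\in\{2,3\}$, $\Omega=(0,1)^n$ and $A=-\Delta$.
Let $\varphi$ be as in Assumption~\ref{ass}, and let $\mu\sup|\varphi''|>1$.
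There are $R_0,c>0$ such that the following holds.
\begin{enumerate}
\item For every sufficiently small $\nu$, there are data in $\mathcal D_{R_0}$ and a number $\varepsilon_*\in[\nu^2,\nu]$ such that, along every continuation path, $\varepsilon$ rises from $\varepsilon_*/2$ to $\varepsilon_*$ at least $2^{\nu^{-c}}$ times.
In particular, every polygonal continuation path has at least $2^{\nu^{-c}}$ segments.
\item Let $\varphi$ and $\mu$ be efficiently computable.
Then the following task is PSPACE-hard: given a small $\nu$, with $1/\nu$ an integer in unary, and data in $\mathcal D_{R_0}$, compute within $\nu/2$ in $L^2(\Omega)$ the control at some point of the principal branch $\mathcal B$ with $\varepsilon=0$.
Here the data are given by algorithms that evaluate them with error $1/j$ in time polynomial in $j$ and $1/\nu$, and the output is a piecewise constant function on a uniform grid.
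\end{enumerate}
\end{theorem}
\begin{proof}
Fix a machine.
For all long inputs of length $l$, Lemmas~\ref{lem:machine} and~\ref{lem:follow} give data in $\mathcal D_{R_0}$ for which the conclusions of Lemma~\ref{lem:follow} hold whenever $\nu\le(Cl)^{-340e}$.
Here $C$ and $e$ depend on the machine but not on the input.

\underline{Point 1.}
Take a machine that counts in binary on its tape, and so needs at least $2^{l-2}$ steps.
Choose $l=\lfloor C^{-1}\nu^{-1/(340e)}\rfloor$ and $c=1/(341e)$.
For small $\nu$, we have $K/2\ge2^{l-2}\ge2^{\nu^{-c}}$.
The last claim holds because $\varepsilon$ is monotone on each segment.

\underline{Point 2.}
Take a machine with a PSPACE-complete language, for instance one that evaluates suitably padded quantified Boolean formulas \cite{GJ}, and set $\nu=N^{-340e}$.
By Remark~\ref{rem:comp}, the instance can be produced in polynomial time.
The branch $\mathcal B$ is a connected subset of $\mathcal T$, and it meets $\varepsilon=1$ and $\varepsilon=0$ by Theorem~\ref{thm:branch}.
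Let $B$ be the ball that belongs to the variable $\xi_{i_0}$, whose lower bound is $-10$.
By \eqref{eq:read} and Lemmas~\ref{lem:machine} and~\ref{lem:follow}, every point of $\mathcal B$ with $\varepsilon=0$ satisfies
\[
\|u\|_{L^1(B)}\ge10\sigma\ \text{ if the machine accepts},\qquad\|u\|_{L^1(B)}\le8\sigma\ \text{ otherwise}.
\]
Since $\sigma\ge\nu$, an approximation of $u$ within $\nu/2$ distinguishes the two cases.
\end{proof}

\begin{remark}[Scope of the lower bounds]
The turning points are stable under perturbations.
If the data are changed by at most $\nu$ in $L^2(\Omega)^2$, the exact solutions of the new system lie in $\mathcal T$, and Lemma~\ref{lem:follow} applies to them.
On the other hand, the instances are specially constructed, they use a nonzero source $f$, and the exponent $c$ is very small.
Point 1 shows that a method with decreasing $\varepsilon$, such as \cite[Algorithm~1]{CKM}, cannot be interpolated by a continuation path with decreasing $\varepsilon$ on these instances.
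It does not exclude that such a method jumps and converges to some stationary point.
Point 2 applies to every algorithm, but only for the stationary point selected by the branch.
\end{remark}

\section{Conclusion}\label{sec:concl}
For reachable desired states and small $L^2$-weights, the smoothing proposed in \cite{CKM} always yields a uniquely solvable initial system and a branch that leads to the non-smooth one.
If $\mu\sup|\varphi''|<1$, Newton continuation follows this branch to the global minimizer with a number of steps that is polynomial in $1/\nu$ and logarithmic in the tolerance.
If $\mu\sup|\varphi''|>1$, then already for the Laplacian on the unit square or cube and data bounded in $W^{2,\infty}$, the branch can turn exponentially often and, for efficiently computable $\varphi$ and $\mu$, its end is PSPACE-hard to approximate.
The critical case $\mu\sup|\varphi''|=1$, the optimal exponent $c$, and the behavior for typical data remain open.

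\end{document}
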